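# Minimax Monte Carlo Error of the Posterior Averaging Information Criterion in Regular Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior averaging information criterion (PAIC) of Zhou (2020) allows for misspecification, but requires a posterior integral and two derivatives of the log-likelihood. We determine how accurately it can be computed from $S$ independent posterior draws and the pointwise log-likelihoods at those draws alone. The setting is a regular $p$-parameter model with a fixed prior, and the sample size tends to infinity first. Suppose the eigenvalues of the penalty matrix $J^{-1}I$ are known only to lie in $[\lambda,\kappa]$, where $\lambda<\kappa$. Then the Monte Carlo error can be made to vanish if and only if $S\ge D=(p+1)(p+2)/2$. Below this threshold, as $p,S\to\infty$, the minimax mean squared error is $2(1+2\kappa)^2p(1/S-1/D)+o(p/S)$. If it is known that $I=J$, as under correct specification, the minimax mean squared error is exactly $2(p+1-S)_+/S^2$. Explicit algorithms attain these bounds.

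## 1 Introduction

Predictive model selection ranks candidate models by an estimate of their fit to future data. Familiar criteria include AIC (Akaike, 1973), its version for misspecified models (Takeuchi, 1976), BPIC (Ando, 2007) and WAIC (Watanabe, 2010). Zhou (2020) proposed PAIC, which combines the posterior mean of the deviance with a penalty that remains valid under misspecification.

Zhou points out two practical costs of this criterion. The posterior mean may take many draws to evaluate, and the user must supply first and second derivatives. Software for WAIC avoids derivatives by working from the matrix of pointwise log-likelihoods at the draws. This raises two questions.

1. How many draws are needed to recover PAIC from such output, with an error that vanishes as the sample size grows?
2. With fewer draws, what is the smallest error that any algorithm can achieve?

We answer both for regular models with fixed priors and independent posterior draws, in the large-sample limit. The answers depend on what is known about the expected negative Hessian $J$ and the score covariance $I$.

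If the eigenvalues of $J^{-1}I$ can vary over an interval, however short, the answer to the first question is $D=(p+1)(p+2)/2$. For large $p$ and $S$, the best algorithm multiplies the worst-case mean squared error of the usual estimator by $1-S/D$, to first order. This is the correction for sampling without replacement from a population of size $D$, although the draws are independent.

If $I=J$ is known, the threshold falls to $p+1$. A fixed accuracy then needs of order $\sqrt p$ draws instead of order $p$. By either measure, protection against misspecification squares the order of the number of draws.

Section 2 reviews PAIC and related computational work. Section 3 gives the algorithms and matching lower bounds, Section 4 gives closed-form illustrations, and Section 5 discusses the scope of the results. Supporting lemmas are in the Supplemental Materials.

## 2 Posterior averaging and its computation

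Let $y_1,\dots,y_n$ be independent observations from an unknown distribution $F$. A candidate model has density $g(y\mid\theta)$, $\theta\in\Theta\subset\mathbb R^p$, and prior $\pi$. Write $\ell(y,\theta)=\log g(y\mid\theta)$ and $Q(\theta)=\sum_i\ell(y_i,\theta)$. The criterion is

$$\mathrm{PAIC}=-2E_{\theta\mid\mathbf y}Q(\theta)+2\operatorname{tr}\{J_n^{-1}(\hat\theta)I_n(\hat\theta)\}.\tag{1}$$

Here $\hat\theta$ is the posterior mode and, with $h_i=\ell(y_i,\cdot)+n^{-1}\log\pi$,

$$J_n=-\frac1n\sum_i\nabla^2h_i,\qquad I_n=\frac1{n-1}\sum_i\nabla h_i\nabla h_i'.$$

Posterior variances and covariances can replace such derivatives. This idea underlies WAIC, the posterior covariance information criterion (Iba and Yano, 2022) and the Bayesian infinitesimal jackknife (Giordano and Broderick, 2023). Vehtari et al. (2017) and Vehtari and Bockting (2026) study the Monte Carlo accuracy of particular estimators for Bayesian cross-validation.

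Other methods exploit approximate normality of the posterior. Raftery et al. (2007) fit a gamma distribution to the sampled log-likelihoods. Mira et al. (2013) use control variates that can remove all Monte Carlo error for a normal posterior, but these require gradients. Salimans and Knowles (2013) regress the log density on sufficient statistics, and observe that finitely many draws recover a target in an exponential family. The sufficiency of $D$ draws below is an application of that observation.

Treating simulation output as data for a statistical problem follows Kong et al. (2003). The closest lower bounds we know concern estimation of a trace from chosen evaluations of a quadratic form (Wimmer et al., 2014). In our problem the unknown quadratic also generates the evaluation points, and its height and centre are unknown. We are not aware of earlier minimax bounds for computing PAIC or WAIC from this output.

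## 3 Minimax Monte Carlo error

### 3.1 Algorithms based on simulation output

A *problem* is a triple $(g,\pi,F)$ that satisfies the following conditions. They adapt those of Zhou (2020), with a fixed prior and explicit moment assumptions.

- **C1.** $\Theta$ is compact and convex. The functions $\ell(y,\cdot)$ and $\log\pi$ are twice continuously differentiable and do not depend on $n$. Moreover $E\sup_\theta(|\ell|+|\nabla\ell|^2+\|\nabla^2\ell\|)<\infty$.
- **C2.** $E\ell(y,\theta)$ has a unique maximizer $\theta_0$, which is interior to $\Theta$.
- **C3.** $J=-E\nabla^2\ell(y,\theta_0)$ is nonsingular.

Let $I=\operatorname{Cov}\nabla\ell(y,\theta_0)$ and $\Lambda=J^{-1/2}IJ^{-1/2}$. Denote by $\mathcal P_p(\lambda,\kappa)$ the class of $p$-parameter problems whose matrix $\Lambda$ has all eigenvalues in $[\lambda,\kappa]$.

Given the data, let $\theta_1,\dots,\theta_S$ be independent posterior draws. An *algorithm* $T$ is a sequence, indexed by $n$, of measurable and possibly randomized functions of

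$$\theta_1,\dots,\theta_S\qquad\text{and}\qquad\ell_{is}=\ell(y_i,\theta_s),\quad i\le n,\ s\le S.$$

It may depend on $p,\lambda,\kappa$, but has no other access to the model or data. We use the customary truncated definition of asymptotic mean squared error:

$$r(T)=\lim_{M\to\infty}\limsup_{n\to\infty}E\min\{(T-\mathrm{PAIC})^2,M\},\qquad R_{p,S}(\lambda,\kappa)=\inf_T\sup_{\mathcal P_p(\lambda,\kappa)}r(T).$$

For matrices, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Frobenius inner product and norm, $\|\cdot\|$ is the operator norm, and $\mathrm{Id}$ is the identity. The traceless part of $A$ is $A^\circ$, and $P_L$ is orthogonal projection on a subspace $L$. Put

$$d=p(p+1)/2,\qquad D=1+p+d,\qquad\nu=S-1.$$

Our algorithms use the totals $Q_s=\sum_i\ell_{is}$ and the $S\times S$ matrix

$$G_{st}=\sum_i(\ell_{is}-\bar\ell_i)(\ell_{it}-\bar\ell_i),\qquad\bar\ell_i=S^{-1}\sum_s\ell_{is}.$$

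Let $c=Q(\hat\theta)$ and $z_s=\sqrt nJ^{1/2}(\theta_s-\hat\theta)$, and let $Z$ have rows $(z_s-\bar z)'$. By Lemma 1 the $z_s$ are asymptotically independent standard normal vectors, and up to $o_p(1)$,

$$Q_s=c-\tfrac12|z_s|^2,\qquad G=Z\Lambda Z',\qquad\mathrm{PAIC}=-2c+p+2\operatorname{tr}\Lambda.\tag{2}$$

Each algorithm we construct is invariant under invertible affine maps of the draws, changes by $-2t$ when $t$ is added to every $Q_s$, and is continuous at almost every input of the form (2). We may therefore compute its risk as if (2) held exactly with standard normal $z_s$. Where a formula is undefined, its value is taken to be zero.

For $S\ge2$, the usual estimator is the Monte Carlo version of the criterion that Zhou calls WAIC$_2$:

$$T_0=-2\bar Q+2\operatorname{tr}G/\nu.$$

With $W=Z'Z/\nu$, its error is

$$T_0-\mathrm{PAIC}=\langle\mathrm{Id}+2\Lambda,W-\mathrm{Id}\rangle+\big(|\bar z|^2-\operatorname{tr}W/S\big).\tag{3}$$

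Since $\bar z$ and $W$ are independent and $\operatorname{Var}\langle A,W\rangle=2|A|^2/\nu$ for symmetric $A$,

$$r(T_0)=\frac{2p+8\operatorname{tr}\Lambda}{S}+\frac{8\operatorname{tr}\Lambda^2}{S-1}.\tag{4}$$

### 3.2 Models that may be misspecified

**Theorem 3.1.** *Fix $0\le\lambda<\kappa<\infty$.*

*(a) For all $p,S\ge1$, $R_{p,S}(\lambda,\kappa)=0$ if and only if $S\ge D$.*

*(b) If $p\to\infty$ and $S\to\infty$ with $S\le D$, then*

$$\frac Sp\,R_{p,S}(\lambda,\kappa)=2(1+2\kappa)^2\Big(1-\frac SD\Big)+o(1).$$

*Proof.* For (b), we may pass to a subsequence on which $S/D\to\alpha\in[0,1]$.

**Step 1: coordinates.** Suppose $S>p$. The column space of $Z$ can be computed from the draws. Choose an $S\times p$ matrix $U$ with this column space and $U'U=\nu\,\mathrm{Id}$. Write $u_s'$ for its rows and set $B=U'GU/\nu^2$.

The algorithms below do not depend on the choice of $U$, so take it to be a function of the column space. Polar decomposition gives $Z=UOW^{1/2}$, where $U,O,W$ are independent and $O$ is uniform on the orthogonal group. Put $\widetilde W=OWO'$ and $\widetilde\Lambda=O\Lambda O'$. Then $\widetilde W$ has the law of $W$, is independent of $(U,O)$, and

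$$B=\widetilde W^{1/2}\widetilde\Lambda\widetilde W^{1/2},\qquad Q_s=c-\tfrac12|\bar z+W^{1/2}O'u_s|^2.\tag{5}$$

Polynomials of degree at most two form a space of dimension $D$, and a nonzero polynomial vanishes only on a null set. Evaluations at $S\le D$ draws are therefore almost surely linearly independent on this space.

**Step 2: $D$ draws suffice.** Use only $D$ draws, and interpolate the pairs $(u_s,Q_s)$ by a quadratic. By (5), its maximum is $c$ and its Hessian is $-\widetilde W$. The algorithm that returns

$$-2c+p+2\operatorname{tr}(\widetilde W^{-1}B)\tag{6}$$

from these interpolated values has risk zero.

**Step 3: the upper bound in (b).** If $\alpha=0$, use (4). Suppose $\alpha>0$. Call $w\in\mathbb R^S$ a *contrast* if $\sum w_s=0$ and $\sum w_su_s=0$, and let

$$\widetilde L=\Big\{\sum_sw_su_su_s':w\text{ a contrast}\Big\}.$$

Distinct contrasts give distinct matrices, by Step 1. So there is a unique $\widehat\Delta\in\widetilde L$ satisfying the linear equations

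$$\sum_sw_s\,u_s'\widehat\Delta u_s=\sum_sw_s(-2Q_s-|u_s|^2)\quad\text{for every contrast }w.$$

Define

$$T_1=T_0-\langle\mathrm{Id}+2B,\widehat\Delta\rangle+\frac{2\operatorname{tr}B}{p}|\widehat\Delta|^2.\tag{7}$$

Let $\Delta=\widetilde W-\mathrm{Id}$. Contrasts annihilate the affine terms in (5), so $\widehat\Delta=P_{\widetilde L}\Delta$. Put

$$N=\widetilde W^{1/2}\widehat\Delta\widetilde W^{1/2}-\widehat\Delta.$$

Then $\langle B-\widetilde\Lambda,\widehat\Delta\rangle=\langle\widetilde\Lambda,N\rangle$, $\operatorname{tr}N=|\widehat\Delta|^2$, and $\operatorname{tr}B-\operatorname{tr}\Lambda=\langle\widetilde\Lambda,\Delta\rangle$. Substitution in (3) and (7) gives

$$T_1-\mathrm{PAIC}=\langle\mathrm{Id}+2\widetilde\Lambda,\Delta-\widehat\Delta\rangle-2\langle\widetilde\Lambda^\circ,N\rangle+\frac2p\langle\widetilde\Lambda,\Delta\rangle|\widehat\Delta|^2+\Big(|\bar z|^2-\frac{\operatorname{tr}W}S\Big).\tag{8}$$

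We show that the last three terms are $o(p^{-1/2})$ in $L^2$, uniformly in $\Lambda$. Since $S$ is of order $p^2$, in every fixed $L^r$ we have $\|\Delta\|=O(p^{-1/2})$ and $|\widehat\Delta|\le|\Delta|=O(1)$. Consequently $|N|=O(p^{-1/2})$ in $L^2$.

The rotation $O$ is independent of $N$, and orthogonal conjugation acts irreducibly on traceless symmetric matrices. Hence

$$E\langle\widetilde\Lambda^\circ,N\rangle^2=\frac{|\Lambda^\circ|^2E|N^\circ|^2}{d-1}=O(p^{-2}).$$

Next, $\langle\widetilde\Lambda,\Delta\rangle=\langle\Lambda,W-\mathrm{Id}\rangle$ is a centred Gaussian quadratic with variance $O(p^{-1})$. It is thus $O(p^{-1/2})$ in $L^4$, and the third term of (8) is $O(p^{-3/2})$ in $L^2$. The last term has second moment $O(p/S^2)$.

For the leading term, let $f=\mathrm{Id}+2\Lambda$. By independence, its second moment is

$$\frac2\nu\,E\operatorname{dist}(OfO',\widetilde L)^2.$$

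We have $\widetilde L=OW^{-1/2}LW^{-1/2}O'$, where $L$ is the space in Lemma 3(b). Since $\|W-\mathrm{Id}\|\to0$ in probability, the distance is at most $|f-P_Lf|+o_p(1)|f|$. It is also at most $|f|$. Lemma 3(b) and $|f|^2\le(1+2\kappa)^2p$ now give

$$\frac Sp\,r(T_1)\le2(1+2\kappa)^2(1-\alpha)+o(1).$$

**Step 4: a Bayesian lower bound.** Choose $0<\delta<1/2$ with $\kappa(1-\delta)/(1+\delta)\ge\lambda$, and put $\kappa_0=\kappa(1-\delta)$. Give the symmetric matrix $J$ a density proportional to

$$\chi(J)^2\exp(-\tfrac12p^{3/2}|J^\circ|^2),\qquad\chi(J)=(\delta-\|J-\mathrm{Id}\|)_+.\tag{9}$$

Given $J$, let $v_1,\dots,v_S$ be independent $N(0,J^{-1})$ vectors. Set

$$q_s=v_s'Jv_s,\qquad\xi=p-\bar q+2\kappa_0\operatorname{tr}J^{-1},\qquad\mathcal D=(v_s-\bar v,\ q_s-\bar q)_{s\le S}.\tag{10}$$

Lemma 2 embeds this experiment in $\mathcal P_p(\lambda,\kappa)$ and shows that

$$R_{p,S}(\lambda,\kappa)\ge E\operatorname{Var}(\xi\mid\mathcal D).\tag{11}$$

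**Step 5: fewer than $D$ draws do not suffice.** Condition on $x_s=v_s-\bar v$, and put $b=J\bar v$ and $X=S^{-1}\sum x_sx_s'$. The pair $(J,b)$ has a positive density on the open set $\{\|J-\mathrm{Id}\|<\delta\}\times\mathbb R^p$, of dimension $D-1$. The remaining observations are

$$q_s-\bar q=\langle J,x_sx_s'-X\rangle+2b'x_s.$$

These are at most $S-1$ linearly independent functionals of $(J,b)$. If $S<D$, they all vanish in some direction $(A,a)\ne0$.

Now $\xi=p-\langle J,X\rangle-b'J^{-1}b+2\kappa_0\operatorname{tr}J^{-1}$. If its conditional variance were almost surely zero, its derivative in this direction,

$$b'J^{-1}AJ^{-1}b-2a'J^{-1}b-\langle A,X+2\kappa_0J^{-2}\rangle,$$

would vanish throughout the open set. The quadratic term in $b$ forces $A=0$, and the linear term forces $a=0$. This contradiction completes (a).

**Step 6: the lower bound in (b).** We may assume $\alpha<1$. Reveal all the $v_s$, which can only decrease the right side of (11). We apply the van Trees argument (see Gill and Levit, 1995) in a direction that the observed values cannot detect. Set

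$$K=\operatorname{span}\{v_sv_s'-v_1v_1'\},\qquad A=\mathrm{Id}-P_K\mathrm{Id},\qquad V=S^{-1}\sum_sv_sv_s'.$$

Given the observations, $J$ lies on a translate of $K^\perp$. Its density there is proportional to $\chi^2e^\Phi$, where

$$\Phi(J)=-\tfrac12p^{3/2}|J^\circ|^2+\tfrac S2(\log\det J-\langle J,V\rangle).$$

The direction $A$ is observed and lies in $K^\perp$. Write $\partial$ for differentiation along $A$, and put $\sigma=\partial\Phi+2\partial\chi/\chi$. The density is Lipschitz with compact support, so integration by parts gives $E(h\sigma)=-E\partial h$ for smooth $h$, conditionally on the observations.

Take for $h$ first the conditionally centred $\xi$, and then $\partial\Phi$. Cauchy–Schwarz yields

$$R_{p,S}(\lambda,\kappa)\ge\frac{(E\partial\xi)^2}{E\sigma^2},\qquad(E\sigma^2)^{1/2}\le(-E\partial^2\Phi)^{1/2}+2\{E(\partial\chi/\chi)^2\}^{1/2}.\tag{12}$$

In the estimates below, $\delta$ is fixed, and the constants in $O(\delta)$ do not depend on $\delta$ or $p$.

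Given $J$, the space $K_0=J^{1/2}KJ^{1/2}$ is that of Lemma 3(a). Also $|P_K\mathrm{Id}|\le\|J\|\,|P_{K_0}J^{-1}|$. Therefore, uniformly in $J$,

$$E(|P_K\mathrm{Id}|^2\mid J)\le\Big(\frac{1+\delta}{1-\delta}\Big)^2(1+o(1))\frac{pS}d=O(S/p).\tag{13}$$

Thus $\rho=E|A|^2/p$ satisfies $1-\alpha-O(\delta)-o(1)\le\rho\le1$. Moreover $\operatorname{tr}A=|A|^2\le p$.

For the numerator in (12), we have $-\partial\xi=\langle A,V+2\kappa_0J^{-2}\rangle$. Since $E(V\mid J)=J^{-1}$ and $E|V-J^{-1}|^2=O(p^2/S)$, (13) gives

$$|E\langle A,V-J^{-1}\rangle|=|E\langle P_K\mathrm{Id},V-J^{-1}\rangle|=O(\sqrt p).$$

Replacing $J^{-1}$ and $J^{-2}$ by $\mathrm{Id}$ costs $O(\delta)p$. Hence

$$-E\partial\xi=p\{(1+2\kappa)\rho+O(\delta)+o(1)\}.\tag{14}$$

For the denominator, $|A^\circ|\le|P_K\mathrm{Id}|$, so

$$-E\partial^2\Phi=p^{3/2}E|A^\circ|^2+\tfrac S2E\operatorname{tr}(J^{-1}AJ^{-1}A)\le\tfrac{Sp}2\{\rho+O(\delta)+o(1)\}.\tag{15}$$

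It remains to bound the cutoff term. Write $J=t\,\mathrm{Id}+J^\circ$. Under the Gaussian factor in (9), $\|J^\circ\|\le\delta/4$ with probability at least $1/2$ for large $p$. On that event $\chi\ge\delta/2$ whenever $|t-1|\le\delta/4$. On the other hand, $\chi>0$ always implies $|t-1|<\delta$. Consequently

$$E\chi^{-2}\le\frac{2\delta}{(\delta/2)(1/2)(\delta/2)^2}=\frac{32}{\delta^2}.$$

Since $|\partial\chi|\le\|A\|\le1+|P_K\mathrm{Id}|$, (13) gives $E(\partial\chi/\chi)^2=O(1+S/p)=o(Sp)$.

Insert these estimates in (12), let $p\to\infty$, and then let $\delta\to0$. The result is

$$\liminf\frac SpR_{p,S}(\lambda,\kappa)\ge2(1+2\kappa)^2(1-\alpha).\qquad\square$$

By (4), the usual estimator is asymptotically minimax when $S\to\infty$ and $S=o(p^2)$. When $S$ is a positive fraction of $D$, algorithm (7) improves on it.

The answer in Theorem 3.1 does not involve $\lambda$. Any fixed amount of uncertainty about the eigenvalues has the same first-order cost. Exact knowledge that $I=J$ changes the order of the error.

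### 3.3 Models with the information equality

**Theorem 3.2.** *For all $p,S\ge1$,*

$$R_{p,S}(1,1)=\frac{2(p+1-S)_+}{S^2}.$$

*The lower bound already holds for the correctly specified model $N(\theta,\mathrm{Id})$ with a uniform prior on $[-2,2]^p$ and unknown true mean in $[-1,1]^p$.*

*Proof.* Let $k=\min(S-1,p)$ and $j=p-k$. Let $G_k^+$ be the pseudoinverse of $G$ after all but its $k$ largest eigenvalues are set to zero. Put $b_s=-2Q_s-G_{ss}$ and

$$T_2=\bar b-\tfrac14b'G_k^+b+3p-j/S.\tag{16}$$

When $\Lambda=\mathrm{Id}$, (2) gives $G=ZZ'$, $\bar b=-2c+|\bar z|^2$ and $b-\bar b\mathbf 1=2Z\bar z$. Thus $b'G_k^+b/4=|P_H\bar z|^2$, where $H$ is the row space of $Z$.

This space has dimension $k$ and is independent of $\bar z$. The error of $T_2$ is therefore $|P_{H^\perp}\bar z|^2-j/S$, which is distributed as $(\chi_j^2-j)/S$. This proves the upper bound.

For the lower bound, assume $j\ge1$ and draw the true mean $\mu$ uniformly from $[-1,1]^p$. Up to $o(1)$ in total variation, $\theta_s=\bar y+z_s/\sqrt n$, with standard normal $z_s$ independent of the data. Put

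$$w_i=y_i-\bar\theta=y_i-\bar y-\bar z/\sqrt n.$$

Since $\ell_{is}=\text{const}-\frac12|w_i-(z_s-\bar z)/\sqrt n|^2$, the algorithm's input is a function of

$$\bar\theta,\qquad Z,\qquad(P_Hw_i)_i,\qquad(|P_{H^\perp}w_i|)_i.$$

Reveal all of these. They determine $Q(\bar\theta)$ and $P_H\bar z$, and $c=Q(\bar\theta)+|\bar z|^2/2$. So, up to $o_p(1)$, PAIC is a known quantity minus $|\zeta|^2$, where

$$\zeta=n^{-1/2}\sum_iP_{H^\perp}w_i.$$

Given all the noise variables, $\bar\theta$ is a vanishing translation of $\mu$. It is therefore asymptotically independent of them in total variation and can be ignored. Given $Z$, the components of the $w_i$ in $H$ are independent of those in $H^\perp$.

Relative to independent standard normal vectors in $H^\perp$, the latter components have density

$$S^{j/2}\exp\{-(S-1)|\zeta|^2/2\}.$$

Under the reference law, their directions are independent and uniform given their lengths. Lindeberg's theorem shows that the conditional law of $\zeta$ then converges to $N(0,\mathrm{Id}_j)$ in probability. The displayed density is bounded and continuous, so under the actual law the conditional limit is $N(0,\mathrm{Id}_j/S)$.

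The Bayes risk with truncation level $M$ thus converges to $\inf_tE\min\{(\chi_j^2/S-t)^2,M\}$. By fact F4 of the supplement, letting $M\to\infty$ gives the lower bound $2j/S^2$. $\square$

The minimax risk is nonincreasing in $S$. For a fixed root mean squared error $\varepsilon$ and $p\to\infty$, the two theorems therefore show that the necessary number of draws is asymptotic to

$$\frac{2(1+2\kappa)^2p}{\varepsilon^2}\quad\text{if }\lambda<\kappa,\qquad\qquad\frac{\sqrt{2p}}{\varepsilon}\quad\text{if }\lambda=\kappa=1.$$

## 4 Closed-form illustrations

### 4.1 The normal mean

Take the model $N(\theta,\sigma_A^2)$ of Zhou (2020, Section 4.1), with a flat prior on the line. Here $D=3$.

Write the parabola through the three points $(\theta_s,Q_s)$ as $c-h(\theta-m)^2/2$. Let $v$ be the sample variance over $i$, with divisor $n-1$, of

$$\frac{\ell_{i1}-\ell_{i2}}{\theta_1-\theta_2}=\frac{y_i-(\theta_1+\theta_2)/2}{\sigma_A^2}.$$

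Then $J_n=h/n$ and $I_n=v$, so

$$\mathrm{PAIC}=-2c+1+2nv/h.$$

This identity is exact for every $n\ge2$ and every true distribution, and it does not use the value of $\sigma_A$.

### 4.2 Numbers of draws

Table 1 follows from (4) and the two theorems. It concerns a problem in which $I=J$ happens to hold. Only the algorithm in the last column relies on that fact.

*Table 1. Draws needed for a given asymptotic root mean squared error (RMSE).*

| $p$ | Usual estimator, RMSE $0.1$ | Interpolation (6), RMSE $0$ | Algorithm (16), RMSE $0.1$ |
|---:|---:|---:|---:|
| 1 | 1,801 | 3 | 2 |
| 10 | 18,001 | 66 | 11 |
| 100 | 180,001 | 5,151 | 74 |

## 5 Discussion and concluding remarks

In regular large-sample problems, PAIC can be recovered without derivatives from a fixed number of posterior draws. Theorems 3.1 and 3.2 give that number and the least error available with fewer draws.

The contrast between the theorems has a simple source. The pointwise log-likelihoods reveal distances between draws in the metric $I$, while the posterior has curvature $J$. When these agree, the output reveals the curvature in every sampled direction. Otherwise each further draw supplies just one linear equation for the unknown quadratic.

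The results have several limits.

- The sample size tends to infinity before $p$ does, and the prior is fixed. We do not cover priors that grow with $n$, or models with one random effect per observation, such as Zhou's logistic example.
- The draws are exact and independent. We have not studied Markov chain output or finite-sample stability, and interpolation from exactly $D$ draws can be ill conditioned.
- The lower bounds concern algorithms that use only the stated output and must work throughout the stated class. Extra likelihood evaluations or a known model structure can give further information.
- When $S/D\to1$ with $S<D$, we show that the minimax risk under misspecification is positive and $o(p/S)$. Its exact order there remains open.

## SUPPLEMENTAL MATERIALS

## Lemmas for the proofs of Theorems 3.1 and 3.2

### Notation and standard facts

The notation is that of Section 3.1. For F1 and F2, see Janson (1997) and Vershynin (2018).

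- **F1.** A polynomial $h$ of degree $m$ in standard normal variables satisfies $\|h\|_{L^r}\le(r-1)^{m/2}\|h\|_{L^2}$ for $r\ge2$.
- **F2.** If $\nu W$ is a standard $p\times p$ Wishart matrix with $\nu\ge p$ degrees of freedom, then $\|W-\mathrm{Id}\|=O(\sqrt{p/\nu})$ in every fixed $L^r$. A standard Gaussian symmetric matrix, and its traceless part, have operator norm $O_p(\sqrt p)$.
- **F3.** The Gaussian Poincaré inequality states that $\operatorname{Var}h(z)\le E|\nabla h(z)|^2$.
- **F4.** For any prior on problems that does not depend on $n$, the reverse Fatou lemma bounds $\sup r(T)$ below by the upper limit of the truncated Bayes risks. Also, $\inf_tE\min\{(X-t)^2,M\}\uparrow\operatorname{Var}X$ for square-integrable $X$. Indeed, near-minimizers stay bounded as $M\to\infty$, so Fatou's lemma applies along a convergent subsequence.

### Proofs of the lemmas

The first lemma is a form of the Bernstein–von Mises theorem under misspecification (compare Kleijn and van der Vaart, 2012).

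**Lemma 1.** *Under C1–C3, the posterior law of $\sqrt nJ^{1/2}(\theta-\hat\theta)$ converges to $N(0,\mathrm{Id})$ in total variation, in probability. For fixed $S$, (2) holds up to $o_p(1)$.*

*Proof.* The uniform law of large numbers gives $\hat\theta\to\theta_0$, $J_n(\hat\theta)\to J$ and $I_n(\hat\theta)\to I$. With probability tending to one, $\nabla Q(\hat\theta)=-\nabla\log\pi(\hat\theta)$, which is bounded. Writing $z=\sqrt nJ^{1/2}(\theta-\hat\theta)$, Taylor's theorem gives

$$Q(\theta)-c=-\tfrac12|z|^2+o_p(1)$$

uniformly for bounded $z$.

There are also positive constants $C_1,C_2$ such that, with probability tending to one,

$$-C_1(1+|z|^2)\le Q(\theta)-c\le C_1-C_2|z|^2\quad\text{on }\Theta.$$

The lower bound follows from the integrable Hessian envelope. The upper bound follows from C3 near $\theta_0$, and from C2 and compactness elsewhere. Dominated convergence now gives the total variation limit and $E_{\theta\mid\mathbf y}Q=c-p/2+o_p(1)$. This proves the statements about $Q_s$ and PAIC.

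Finally, let $e_i=\sup_\theta\|\nabla^2\ell(y_i,\theta)\|$. Then

$$\ell_{is}=\ell(y_i,\hat\theta)+(\theta_s-\hat\theta)'\nabla\ell(y_i,\hat\theta)+r_{is},\qquad|r_{is}|\le e_i|\theta_s-\hat\theta|^2/2.$$

Integrability gives $\max_ie_i/n\to0$ and hence $n^{-2}\sum e_i^2\to0$. Thus $\sum_ir_{is}^2=o_p(1)$, and the expansion of $G$ follows. $\square$

**Lemma 2.** *With the definitions (9) and (10), inequality (11) holds for every $p$ and $S$.*

*Proof.* Let $h$ be the $\chi_1^2$ density, a decreasing bijection of $(0,\infty)$ onto itself. For an observation $(x,t)\in\mathbb R^p\times(0,\infty)$, use the model

$$g(x,t\mid\theta)=N(x;J\theta,J)\,h(t)$$

with a uniform prior on $[-2,2]^p$. Its log-likelihood is

$$a+x'\theta-\tfrac12\theta'J\theta,\qquad a=\log N(x;0,J)+\log h(t).$$

The map $(x,t)\mapsto(x,a)$ is a diffeomorphism onto $\mathbb R^{p+1}$. We can therefore define the true distribution by taking independently

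$$x\sim N(J\mu,\kappa_0\mathrm{Id}),\qquad a\sim N(\gamma-\tfrac12\mu'J\mu,\,1).$$

For $(\mu,\gamma)\in[-1,1]^{p+1}$, conditions C1–C3 hold with $\theta_0=\mu$ and $\Lambda=\kappa_0J^{-1}$. The problem belongs to $\mathcal P_p(\lambda,\kappa)$. Draw $J$ from (9), and independently draw $(\mu,\gamma)$ uniformly from the cube.

The pointwise log-likelihoods are

$$\ell_{is}=Q_s/n+(a_i-\bar a)+(x_i-\bar x)'\theta_s.$$

The residuals here are independent of $(J,\mu,\gamma,\bar a,\bar x)$ and of the draws. They serve only as external randomization.

Up to $o(1)$ in total variation, we may write $\theta_s=J^{-1}\bar x+v_s/\sqrt n$ and $Q_s=c-q_s/2$, where the $v_s$ are independent of the data and of $(\mu,\gamma)$ given $J$. The remaining input is then equivalent to $\mathcal D$ together with $(\bar\theta,\bar Q/n)$. By Lemma 1,

$$\mathrm{PAIC}+2\bar Q=\xi+o_p(1).$$

Let $\epsilon=\bar x-J\mu$ and $\epsilon_0=\bar a-\gamma+\mu'J\mu/2$. Then

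$$\bar\theta=\mu+J^{-1}\epsilon+\frac{\bar v}{\sqrt n},\qquad\frac{\bar Q}n=\gamma+\mu'\epsilon+\epsilon_0+\tfrac12\epsilon'J^{-1}\epsilon-\frac{\bar q}{2n}.$$

Given $J$, the $v_s$, $\epsilon$ and $\epsilon_0$, this is a volume-preserving affine map of $(\mu,\gamma)$. It tends to the identity in probability. Hence $(\bar\theta,\bar Q/n)$ is asymptotically independent of $(J,v_1,\dots,v_S)$ in total variation.

For any algorithm, $T+2\bar Q$ is thus asymptotically a randomized estimator of $\xi$ based on $\mathcal D$. The truncated loss is bounded and Lipschitz, so the approximations change its expectation by $o(1)$. Apply F4 conditionally on $\mathcal D$, followed by monotone convergence. $\square$

The last lemma says that the span of the sampled quadratics captures its proportional share of any fixed matrix, including the identity. Dereziński et al. (2020) prove results of this kind for sub-Gaussian vectors. The vectors here are not sub-Gaussian, so we give a direct argument.

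**Lemma 3.** *Let $z_1,\dots,z_S$ be independent standard normal vectors in $\mathbb R^p$, where $p\to\infty$ and $S/d\to\alpha$. The following hold uniformly in symmetric matrices $f$.*

*(a) If $\alpha<1$ and $K_0=\operatorname{span}\{z_sz_s'-z_1z_1'\}$, then*

$$E|P_{K_0}f|^2\le(1+o(1))(S/d)|f|^2.$$

*(b) If $0<\alpha\le1$ and $L=\{\sum w_sz_sz_s':\sum w_s=0,\ \sum w_sz_s=0\}$, then*

$$E|f-P_Lf|^2\le(1-\alpha+o(1))|f|^2.$$

*Proof.* Put $\varphi(z)=(zz'-\mathrm{Id})/\sqrt2$. This random vector has identity covariance in the $d$-dimensional space of symmetric matrices. Its coordinates are orthogonal to all affine functions of $z$.

For a fixed orthogonal projection $\Pi$ on that space, $|\Pi\varphi(z)|^2$ is a polynomial of degree at most four with mean $\operatorname{rank}\Pi$. Its squared gradient is at most $8|\varphi(z)|^2|z|^2$, so its variance is $O(p^3)$ by F3. Its sixth central moment is $O(p^9)$ by F1. Uniformly in $\Pi$, it follows that

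$$P\Big(\big||\Pi\varphi(z)|^2-\operatorname{rank}\Pi\big|>p^{-1/12}d\Big)=O(p^{-5/2})=o(1/d).\tag{17}$$

We build each span one vector at a time. Let $\Pi_j$ project on the orthogonal complement of the first $j$ vectors, and put $e_j=\Pi_jf$. Adding a vector $\psi$ gives

$$|e_j|^2-|e_{j+1}|^2=\frac{\langle e_j,\psi\rangle^2}{|\Pi_j\psi|^2}\le|e_j|^2.\tag{18}$$

In both applications, the coordinates of $\psi$ are linearly independent polynomials in a new Gaussian vector. Hence $\operatorname{rank}\Pi_j=d-j$ almost surely.

(a) Use the vectors $\varphi(z_s)$, whose span contains $K_0$. Here $d-j$ is at least a fixed multiple of $d$. By (17), the conditional mean of (18) is at most $(1+\epsilon_p)|e_j|^2/(d-j)$, where $0\le\epsilon_p\to0$ does not depend on $j$ or $f$. Induction gives

$$E|e_j|^2\ge\{1-(1+\epsilon_p)j/d\}|f|^2,$$

since the factor in braces is at most $(d-j)/d$. Taking $j=S$ proves (a).

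(b) The space $L$ grows with $S$, so it is enough to treat $\alpha<1$. Reserve the first $k=\lceil p^{3/2}\rceil$ draws. Write $x(z)=(1,z')'$, regard $\varphi$ as a column vector, and define

$$C=\Big(\sum_{t\le k}\varphi(z_t)x(z_t)'\Big)\Big(\sum_{t\le k}x(z_t)x(z_t)'\Big)^{-1}.$$

For $s>k$, the vector $\psi_s=\varphi(z_s)-Cx(z_s)$ belongs to $L$, because least-squares prediction reproduces affine functions.

The first factor of $C$ is a sum of independent centred terms and has expected squared norm $O(kp^3)$. By F2, the matrix inverted in the second factor is at least $(k/2)\mathrm{Id}$ with probability tending to one. Thus $|C|^2=O_p(p^{3/2})$. Condition on the reserved draws and assume $|C|^2\le p^{7/4}$. The excluded event contributes only $o(1)|f|^2$.

Since $E|Cx(z)|^2=|C|^2=o(d)$, (17) shows that $|\Pi_j\psi|^2\le(1+o(1))(d-j)$ with conditional probability $1-o(1)$. Also, conditionally,

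$$E\langle e_j,\psi\rangle^2=|e_j|^2+|C'e_j|^2\ge|e_j|^2.$$

By F1 and Cauchy–Schwarz, an event of probability $o(1)$ carries only an $o(1)$ fraction of this second moment. The conditional mean of (18) is therefore at least $(1-o(1))|e_j|^2/(d-j)$, uniformly in $j$. Consequently

$$E|e_{S-k}|^2\le|f|^2\exp\Big\{-(1-o(1))\sum_{j<S-k}\frac1{d-j}\Big\}=(1-\alpha+o(1))|f|^2.\qquad\square$$

## References

Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. *Second International Symposium on Information Theory*, 267–281.

Ando, T. (2007). Bayesian predictive information criterion for the evaluation of hierarchical Bayesian and empirical Bayes models. *Biometrika* 94, 443–458.

Dereziński, M., Liang, F., Liao, Z. and Mahoney, M. W. (2020). Precise expressions for random projections: low-rank approximation and randomized Newton. *NeurIPS* 33.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

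Giordano, R. and Broderick, T. (2023). The Bayesian infinitesimal jackknife for variance. arXiv:2305.06466.

Iba, Y. and Yano, K. (2022). Posterior covariance information criterion for arbitrary loss functions. arXiv:2206.05887.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kleijn, B. J. K. and van der Vaart, A. W. (2012). The Bernstein–von Mises theorem under misspecification. *Electronic Journal of Statistics* 6, 354–381.

Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D. and Tan, Z. (2003). A theory of statistical models for Monte Carlo integration. *Journal of the Royal Statistical Society B* 65, 585–618.

Mira, A., Solgi, R. and Imparato, D. (2013). Zero variance Markov chain Monte Carlo for Bayesian estimators. *Statistics and Computing* 23, 653–662.

Raftery, A. E., Newton, M. A., Satagopan, J. M. and Krivitsky, P. N. (2007). Estimating the integrated likelihood via posterior simulation using the harmonic mean identity. *Bayesian Statistics* 8.

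Salimans, T. and Knowles, D. A. (2013). Fixed-form variational posterior approximation through stochastic linear regression. *Bayesian Analysis* 8, 837–882.

Takeuchi, K. (1976). Distribution of informational statistics and a criterion of model fitting. *Suri-Kagaku* 153, 12–18.

Vehtari, A. and Bockting, F. (2026). When can we trust Bayesian cross-validation computation? Diagnostics and new methods. arXiv:2611.41286.

Vehtari, A., Gelman, A. and Gabry, J. (2017). Practical Bayesian model evaluation using leave-one-out cross-validation and WAIC. *Statistics and Computing* 27, 1413–1432.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Watanabe, S. (2010). Equations of states in singular statistical estimation. *Neural Networks* 23, 20–34.

Wimmer, K., Wu, Y. and Zhang, P. (2014). Optimal query complexity for estimating the trace of a matrix. *ICALP 2014*.

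Zhou, S. (2020). Posterior averaging information criterion. arXiv:2009.09248.
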